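# Node Identifiability in Graph Neural Processes via Distance Counting: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Resolving Node Identifiability in Graph Neural Processes via Laplacian Spectral Encodings* concerns locating a hidden node of a random regular graph from shortest-path observations. Its first half says that WL-bounded models fail with $o(\log n)$ observations. Its second half says that, under spectral assumptions, Laplacian-augmented models succeed with constantly many.

We prove the first half by a short counting argument, for every decision rule and with risk $1-o(1)$ in place of $\frac12-o(1)$. **The conclusion of the second half is therefore false, so the full theorem has no non-vacuous proof.** We prove the best replacement up to a constant factor: $O(\log n)$ observations suffice for a message-passing network with one scalar channel.

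## 1 Introduction

A graph neural process (GNP) predicts a function on a graph from its values at a few context nodes. Source localization is a basic test of such a model: the function is the distance to a hidden node, and the model must name that node.

Yan et al. (2025), henceforth the *source paper*, study this task on random $r$-regular graphs. They compare encoders bounded by the 1-Weisfeiler-Lehman test (WL-GNPs) with encoders that also receive Laplacian coordinates (Lap-GNPs). With $k$ denoting the context size, their Theorem 7 makes two claims.

- **Claim (i).** For $k=o(\log n)$, every WL-GNP errs with probability at least $\frac12-o(1)$.
- **Claim (ii).** Under spectral hypotheses, some Lap-GNP of logarithmic depth succeeds with probability $1-o(1)$ for a constant $k$.

The argument given for (i) stops working at $k$ of order $\log n/\log\log n$. Claim (ii) faces a more basic obstacle: Laplacian coordinates depend only on the graph, so they add no information about which node is hidden.

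We therefore ask: *how many distance observations does localization require, and what is the most direct proof?*

The answer is $\Theta(\log n)$. In an expander, the distances from a fixed node deviate from their median by $O(1)$ on average. Most nodes thus have distance vectors in a small $\ell_1$-ball, and for $k=o(\log n)$ that ball has too few integer points to tell them apart.

Our contributions are these:

1. We prove Claim (i) over its whole range and in a stronger form. The proof is one union bound and one count (Appendix B.1 and B.2). It uses no diameter theorem, color refinement or entropy.
2. We show that the conclusion of Claim (ii) fails for every encoding and depth, and we locate the invalid steps in its proof.
3. We prove Claim (ii) with the constant replaced by $O(\log n)$ and without spectral hypotheses. It follows that a random regular graph has metric dimension $\Theta(\log n)$.

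## 2 Literature Review

The relevant results mostly concern *metric dimension*, the least number of anchors whose distances distinguish all nodes.

### 2.1 Counting and Entropy Lower Bounds

In a graph of diameter $D$, a list of $k$ anchors produces at most $(D+1)^k$ distance vectors (cf. Khuller et al., 1996). The source paper and its successors (Yan et al., 2026a,b) use this count, which reaches $k\le(1-\varepsilon)\log n/\log\log n$. It already excludes constant $k$. The failure of Claim (ii) is thus implicit in the source paper's equation (38) and in Lemmas 1 and 2 of Yan et al. (2026a).

The work closest to our lower bound is Díaz et al. (2026). They observe that expansion concentrates distances and that bounded distance entropy forces $\Omega(\log n)$ anchors. They carry this out for $G(n,p)$ above the connectivity threshold by estimating the sizes of distance shells. We use their principle, with a single first-moment inequality in place of shell estimates and entropy.

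Discarding atypical points and counting the remaining codes goes back to Erdős and Rényi (1963); see also Jiang and Polyanskii (2019). Yan et al. (2026b) apply this device to quantized spectral coordinates. Our first-moment inequality is the standard level-set form of edge expansion (Chung, 1997). Expansion of random regular graphs is classical (Bollobás, 1988). We prove both in full.

### 2.2 Upper Bounds from Random Anchors

Random anchors distinguish all pairs once every pair has many distinguishing nodes (Bollobás et al., 2013). For random regular graphs, Mathieu and Zhou (2021) bound the metric dimension by $\log^2 n$ and note an improvement to $O(\log n\,(\log\log n)^{2+\varepsilon})$. Following Bollobás (1982), they explore the graph from two nodes at once, and they control collisions on about $\log\log n$ scales.

We use the same exploration, but treat all scales with one exponential moment. This gives $O(\log n)$, a bound we have not found in earlier work.

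## 3 Preliminaries

### 3.1 Problem Setup and Notation

Let $G=(V,E)$ have $n$ nodes, and let $\mathrm{SPD}$ denote shortest-path distance. The source $v_0$ and the anchors $a_1,\dots,a_k$ are independent uniform nodes, independent of $G$. The context is

$$\mathcal C=\{(a_i,y_i)\}_{i=1}^k,\qquad y_i=\mathrm{SPD}(a_i,v_0).$$

A *decision rule* outputs a node $\hat v=\delta(G,\mathcal C,\omega)$. Here $\omega$ is any side information such that $v_0$ remains uniform given $(G,a_1,\dots,a_k,\omega)$. It may include an eigenbasis, trained weights and random bits, so every WL-GNP and every Lap-GNP is a decision rule. We set $\mathrm{Risk}(\delta)=\Pr[\hat v\ne v_0]$.

Logarithms are natural unless a base is shown, and "w.h.p." means with probability $1-o(1)$.

### 3.2 Laplacian Coordinates

Let $(\lambda_j,\phi_j)$ be the nontrivial eigenpairs of the normalized Laplacian. For fixed $m$ and $t>0$, put $\Phi(v)=(e^{-t\lambda_j}\phi_j(v))_{j=1}^m$. Assumptions 1 and 2 of the source paper say that w.h.p.:

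- **(A1)** $\|\Phi(u)-\Phi(v)\|_2\ge n^{-\beta}$ for all $u\ne v$, for a constant $\beta>0$;
- **(A2)** $\Phi(a_1),\dots,\Phi(a_{m+1})$ are affinely independent.

Our main theorem uses neither.

### 3.3 Graph Distribution

Fix $r\ge3$ and let $n\to\infty$ with $rn$ even. Let $G\sim\mathcal G_{n,r}$ be a uniform simple $r$-regular graph on $n$ labeled nodes.

In the *pairing model*, each node has $r$ half-edges, and all $rn$ half-edges are matched uniformly at random. The resulting multigraph is simple with probability tending to $e^{-(r^2-1)/4}>0$. Conditioned on being simple, it has law $\mathcal G_{n,r}$ (Bollobás, 1980). These are the only random graph facts we use without proof.

## 4 Theoretical Analysis

We state the ingredients first and then the main theorem. Proofs are in Appendix B.

### 4.1 Regime and Technical Ingredients

Call $G$ an *$h$-expander* if at least $h|S|$ edges leave every $S\subseteq V$ with $|S|\le n/2$.

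**Lemma 1.** *There is $h=h(r)\in(0,\frac13]$ such that $G\sim\mathcal G_{n,r}$ is an $h$-expander w.h.p.*

The second ingredient is needed only for the upper bound. Put

$$q=r-1,\qquad L=\Big\lfloor\log_q\frac{n}{128r^2}\Big\rfloor,\qquad \gamma=\frac1{256r^4}.$$

A node $a$ is a *witness* for the ordered pair $(u,v)$ if $\mathrm{SPD}(a,u)=L<\mathrm{SPD}(a,v)$.

**Lemma 2.** *W.h.p., every ordered pair of distinct nodes of $G\sim\mathcal G_{n,r}$ has at least $\gamma n$ witnesses.*

### 4.2 Main Theoretical Results

The *key* of a node $u$ is $\mathbf d(u)=(\mathrm{SPD}(a_i,u))_{i=1}^k$. The observed labels form the key of $v_0$.

**Lemma 3.** *In an $r$-regular $h$-expander, any $k$ anchors produce at most*

$$\frac{rk}{h\log_2 n}\,n+3^k\sqrt n \tag{1}$$

*distinct keys.*

For the upper bound we run the shortest-path recursion of Bellman (1958) as a message-passing network. Set $x_0(a_i)=-y_i$ at anchors and $x_0=0$ elsewhere, and iterate

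$$x_{\ell+1}(u)=\min\Big\{x_\ell(u),\ 1+\min_{w\sim u}x_\ell(w)\Big\}. \tag{2}$$

**Lemma 4.** *If $G$ is connected and the anchors include a witness for $(u,v_0)$ for every $u\neq v_0$, then $v_0$ is the unique maximizer of $x_L$.*

**Theorem 5.** *Let $G\sim\mathcal G_{n,r}$ with $r\ge3$ fixed.*

*(a) Every decision rule satisfies*

$$\Pr[\hat v=v_0]\le\frac{rk}{h\log_2 n}+\frac{3^k}{\sqrt n}+o(1), \tag{3}$$

*where the last term depends on neither $k$ nor the rule. In particular, if $k=o(\log n)$, then every WL-GNP and every Lap-GNP has risk $1-o(1)$.*

*(b) If $k\ge3\gamma^{-1}\log n$, then the depth-$L$ network (2), with output $\arg\max x_L$, has risk $o(1)$.*

Part (a) contains Claim (i) and contradicts the conclusion of Claim (ii). It also gives risk at least $\frac34-o(1)$ for $k\le\frac h{4r}\log n$, so the sample size in (b) is optimal up to a constant factor.

The network in (b) is a 1-WL-bounded message-passing network whose only input features are the context labels. It is also a Lap-GNP that ignores its spectral channels. Both families therefore have sample complexity $\Theta(\log n)$. Its depth meets the source paper's budget $\lceil(\frac12+c)\log_{r-1}n\rceil$ with $c=\frac12$.

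**Corollary 1.** *The metric dimension of $G\sim\mathcal G_{n,r}$ is $\Theta(\log n)$ w.h.p.*

Constantly many observations do suffice if the labels are changed. The next statement is the valid part of the source paper's trilateration argument.

**Proposition 6.** *Assume (A1) and (A2). Then w.h.p. the $m+1$ real numbers $\|\Phi(a_i)-\Phi(v_0)\|_2$, together with $\Phi$ and the anchors, determine $v_0$.*

## Limitations

**Status of Claim (ii).** We do not prove Claim (ii) as written. Its conclusion is false unconditionally, so the implication can hold only if its hypotheses fail. We do not decide whether (A1) and (A2) hold for the true eigenvectors.

**Constants and depth.** We determine the order of the sample complexity but not its leading constant. The results are asymptotic and do not address the source paper's drug interaction experiments. For depth budgets with $c<\frac12$, recursion (2) must be run by the decision rule instead of the encoder. The source paper's definition allows this, since its rules receive $(G,\mathcal C)$.

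## References

R. Bellman. 1958. On a routing problem. *Quarterly of Applied Mathematics*, 16:87–90.

B. Bollobás. 1980. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European Journal of Combinatorics*, 1:311–316.

B. Bollobás. 1982. Distinguishing vertices of random graphs. *Annals of Discrete Mathematics*, 13.

B. Bollobás. 1988. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9:241–244.

B. Bollobás, D. Mitsche, and P. Prałat. 2013. Metric dimension for random graphs. *Electronic Journal of Combinatorics*, 20(4):P1.

F. R. K. Chung. 1997. *Spectral Graph Theory*. American Mathematical Society.

J. Díaz, H. Hartle, and C. Moore. 2026. The metric dimension of sparse random graphs. *Electronic Journal of Combinatorics*, 33(1):P1.59.

P. Erdős and A. Rényi. 1963. On two problems of information theory. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 8:229–243.

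Z. Jiang and N. Polyanskii. 2019. On the metric dimension of Cartesian powers of a graph. *Journal of Combinatorial Theory, Series A*, 165:1–14.

S. Khuller, B. Raghavachari, and A. Rosenfeld. 1996. Landmarks in graphs. *Discrete Applied Mathematics*, 70:217–229.

C. Mathieu and H. Zhou. 2021. A simple algorithm for graph reconstruction. In *ESA 2021*, 68:1–68:18. arXiv:2112.04549.

Z. Yan, Z. Xie, C. Liu, and Y. Wang. 2025. Resolving node identifiability in graph neural processes via Laplacian spectral encodings. arXiv:2511.19037. Statement and equation numbers here follow the ACL submission of the same title.

Z. Yan, Z. Xie, C. Liu, Y. Lv, and R. Duan. 2026a. Information-theoretic limits of node localization under hybrid graph positional encodings. arXiv:2603.25030.

Z. Yan, Y. Li, H. Li, Z. Xie, C. Liu, Z. Tu, and Y. Wang. 2026b. Converse and collision-based achievability for node localization with hybrid distance-spectral graph positional encodings. arXiv:2608.30152.

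## A Relation to the Original Argument

Equation numbers in this appendix refer to the source paper.

**The gap in Claim (i).** Equation (39) asserts that $(C\log n)^k=n^{o(1)}$ whenever $k=o(\log n)$. For $k=\lfloor\log n/\sqrt{\log\log n}\rfloor$, the left side eventually exceeds every power of $n$.

**The gaps in Claim (ii).** Three steps fail.

1. Equation (68) requires $\mathrm{SPD}(a_i,v_0)\le R\le(\frac12-\epsilon_0)\log_{r-1}n$. For a uniform anchor this event has probability $O(n^{-1/2-\epsilon_0})$.
2. Equation (69) approximates the full diffusion distance, whereas trilateration needs the distance truncated to $m$ coordinates.
3. The step after (72) takes an error of size $o(1)$ to be less than half the minimum separation, which is only known to be at least $n^{-\beta}$.

**The hypotheses do not help.** The source paper supports its assumptions with a surrogate in which the $\Phi(v)$ are independent continuous random vectors. For independent standard Gaussian vectors, (A1) holds for any $\beta>2/m$ by a union bound, and (A2) holds because the anchors are distinct w.h.p. These vectors can be included in $\omega$, so Theorem 5(a) still applies.

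Claim (ii) also lists as a premise that the encoding $\Psi$ is invariant under changes of eigenbasis. This is incorrect for general graphs. The encoding contains $\phi_1(v)^2$, and on $K_4$ one may take $\phi_1$ to be either $(1,-1,0,0)/\sqrt2$ or $(0,0,1,-1)/\sqrt2$. Theorem 5(a) applies equally to any truly invariant replacement.

## B Proofs for Section 4

### B.1 Expansion

*Proof of Lemma 1.* It suffices to work in the pairing model. Call a set of half-edges *closed* if it is a union of pairs. A set of odd size is never closed. By symmetry, a given set of even size $x$ is closed with probability

$$\binom{rn/2}{x/2}\Big/\binom{rn}{x}\le\binom{rn}{x}^{-1/2}.$$

Choose $h\in(0,\frac13]$ so small that $(er/h)^h\le2^{1/6}$. Fix $S\subseteq V$ of size $s$ with $1\le s\le n/2$, and put $B_s=\binom ns\ge\max\{n,2^s\}$.

If exactly $b\le hs$ edges leave $S$, then deleting $b$ of its $rs$ half-edges leaves a closed set. The number of possible deleted sets is at most

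$$\sum_{b\le hs}\binom{rs}b\le(er/h)^{hs}\le B_s^{1/6}.$$

The sequence $x\mapsto\log\binom{rn}x$ is concave and vanishes at $0$. Also $\binom{rn}{rs}\ge B_s^r$. Hence

$$\binom{rn}{rs-b}\ge\binom{rn}{rs}^{1-b/(rs)}\ge B_s^{\,r-h}\ge B_s^{8/3}.$$

A union bound over $S$ and the deleted set bounds the failure probability by

$$\sum_{1\le s\le n/2}B_s^{\,1+\frac16-\frac43}=\sum_{1\le s\le n/2}B_s^{-1/6}\le n^{-1/12}\sum_{s\ge1}2^{-s/12}=o(1).\qquad\square$$

### B.2 Counting keys and the lower bound

*Proof of Lemma 3.* An expander is connected, so all distances are finite. Let $\mu_i$ be an integer median of $f=\mathrm{SPD}(a_i,\cdot)$, and consider the level sets

$$\{f\ge\mu_i+j\},\qquad\{f\le\mu_i-j\},\qquad j=1,2,\dots$$

Each has at most $n/2$ nodes. A node $u$ lies in exactly $|f(u)-\mu_i|$ of them. An edge leaves at most one of them, since $f$ changes by at most $1$ along an edge. Expansion therefore gives $h\sum_u|f(u)-\mu_i|\le|E|=rn/2$. Summing over $i$, with $\mu=(\mu_1,\dots,\mu_k)$,

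$$\sum_{u\in V}\|\mathbf d(u)-\mu\|_1\le\frac{rkn}{2h}.$$

Put $\rho=\frac12\log_2n$. At most $rkn/(2h\rho)$ nodes have $\|\mathbf d(u)-\mu\|_1>\rho$, which accounts for the first term of (1). Every other key is an integer point within $\ell_1$-distance $\rho$ of $\mu$. The number of such points is at most

$$\sum_{z\in\mathbb Z^k}2^{\rho-\|z\|_1}=2^\rho\Big(\sum_{j\in\mathbb Z}2^{-|j|}\Big)^k=3^k\sqrt n.\qquad\square$$

*Proof of Theorem 5(a).* Condition on $G$, the anchors and $\omega$. The source is still uniform, and $\hat v$ is a function of $\mathbf d(v_0)$. The rule is thus correct for at most one source per key, so its success probability is at most the number of keys divided by $n$. Lemmas 1 and 3 give (3). If $k=o(\log n)$, then $3^k=n^{o(1)}$ and every term of (3) tends to zero. $\square$

This completes the proof of Claim (i) and the refutation of the conclusion of Claim (ii). The remaining proofs concern the replacement for Claim (ii).

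### B.3 Every pair has linearly many witnesses

*Proof of Lemma 2.* Fix $u\ne v$ and work in the pairing model, with $n$ large. Let $V_j$ be the set of nodes at distance $j$ from $\{u,v\}$.

Expose the pairing in rounds $j=0,\dots,L-1$. Each step of round $j$ takes an unpaired half-edge at $V_j$ and reveals its partner. The round ends when none remains. Initially only $u$ and $v$ are *discovered*, and any other node is discovered when one of its half-edges is first paired. A step is a *collision* if the partner belongs to a node that was already discovered.

Let $N_j$ count the collisions in round $j$, and define

$$W=\sum_{j<L}\theta_jN_j,\qquad\theta_0=1,\qquad\theta_j=2q^{-j}\quad(j\ge1).$$

**Step 1: if the graph is simple and $W<5/2$, then $(u,v)$ has at least $\gamma n$ witnesses.**

For $0\le j\le L$, call a half-edge *live at time $j$* if it is unpaired after the first $j$ rounds and its node $w$ satisfies $\mathrm{SPD}(w,u)=j<\mathrm{SPD}(w,v)$. Let $X_j$ count these half-edges. Then $X_0=r$.

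Call a half-edge live at time $j<L$ *productive* if it is paired to a node $a\in V_{j+1}$ that receives no other edge in round $j$. Its node $w$ is then the only neighbor of $a$ in $V_0\cup\dots\cup V_j$. Consequently $\mathrm{SPD}(a,u)=j+1<\mathrm{SPD}(a,v)$, and the other $q$ half-edges of $a$ are live at time $j+1$. Distinct productive half-edges give distinct nodes $a$.

To each collision in round $j$, assign two half-edges at $V_j$. The first is the one whose partner was being revealed. The second is that partner if it lies at $V_j$, and otherwise the half-edge that discovered the partner's node. Every unproductive live half-edge is assigned to some collision.

In round $0$, the two assigned half-edges cannot both belong to $u$, since that would create a loop or a double edge. Hence

$$X_1\ge q(X_0-N_0),\qquad X_{j+1}\ge q(X_j-2N_j)\quad(j\ge1).$$

Dividing by $q^{j+1}$ and telescoping gives $X_L\ge(r-W)q^L>q^L/2$. The half-edges live at time $L$ belong to witnesses, at most $r$ to each. Since $q^L>n/(128r^3)$, there are at least $\gamma n$ witnesses.

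**Step 2: $\Pr[W\ge5/2]=O(n^{-9/4})$.**

Round $0$ has at most $2r$ steps. Each step discovers at most one node, which has at most $q$ half-edges left. So round $j$ has at most $2rq^j$ steps, and by its end at most

$$2+2r(1+q+\dots+q^j)\le4rq^j$$

nodes are discovered.

Every undiscovered node still has all $r$ of its half-edges available. Given the past, a step of round $j$ is therefore a collision with probability at most $4rq^j/n$. Pad round $j$ with idle steps to length $2rq^j$. Successive conditioning gives

$$\mathbf E\,n^W\le\prod_{j<L}\Big(1+\frac{4rq^j}n\big(n^{\theta_j}-1\big)\Big)^{2rq^j}\le\exp\Big(\frac{8r^2}n\sum_{j<L}q^{2j}\big(n^{\theta_j}-1\big)\Big).$$

Split the last sum into three parts.

- The terms $j=0,1$ have $\theta_j\le1$ and total $O(n)$.
- The terms with $j\ge2$ and $q^j<2\log n$ have $\theta_j\le\frac12$ and total $O(\sqrt n\log^2n)$.
- The remaining terms have $\theta_j\log n\le1$, so $n^{\theta_j}-1\le2\theta_j\log n=4q^{-j}\log n$. They total at most $4q^L\log n\le n\log n/(32r^2)$.

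Thus $\mathbf E\,n^W=O(n^{1/4})$, and Markov's inequality gives $\Pr[W\ge5/2]=O(n^{-9/4})$.

Finally, take a union bound over the fewer than $n^2$ ordered pairs and condition on simplicity. The lemma fails with probability $O(n^{-1/4})$. $\square$

### B.4 Decoding and the upper bound

*Proof of Lemma 4.* Induction on (2) gives

$$x_L(u)=\min\{x_0(a)+\mathrm{SPD}(a,u):\ \mathrm{SPD}(a,u)\le L\}.$$

For $u=v_0$, every term is nonnegative and the term $a=v_0$ is zero, so $x_L(v_0)=0$. For $u\ne v_0$, an anchor $a$ that is a witness for $(u,v_0)$ gives $x_L(u)\le L-\mathrm{SPD}(a,v_0)<0$. $\square$

*Proof of Theorem 5(b).* W.h.p. $G$ is connected by Lemma 1 and satisfies the conclusion of Lemma 2. For such a graph, the probability that some ordered pair has no witness among the anchors is at most $n^2(1-\gamma)^k\le1/n$. Otherwise Lemma 4 applies, whichever node is the source. $\square$

*Proof of Corollary 1.* The preceding proof shows that w.h.p. $\lceil3\gamma^{-1}\log n\rceil$ random anchors give all nodes distinct keys. By Lemmas 1 and 3, w.h.p. every set of at most $\frac h{4r}\log n$ anchors gives fewer than $n$ keys. $\square$

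### B.5 Trilateration with real-valued labels

*Proof of Proposition 6.* Suppose that distinct nodes $u$ and $v$ produce the same $m+1$ numbers. By (A1), $\Phi(u)\ne\Phi(v)$. All the points $\Phi(a_i)$ then lie on the perpendicular bisector of $\Phi(u)$ and $\Phi(v)$, which is a hyperplane in $\mathbb R^m$. This contradicts (A2). $\square$
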